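# SPLIT FEASIBILITY AND FIXED POINT PROBLEMS WITHOUT REFLEXIVITY: AN ITERATIVE ALGORITHM AND A CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative algorithm is studied for a split feasibility problem coupled with the fixed point problem of a ϕ-closed quasi-ϕ-nonexpansive mapping in arbitrary real Banach spaces. It converges strongly whenever some solution lies in a prescribed set $S$ that is covered by countably many weakly compact sets. If $S$ is analytic, or if the domain has a separable dual, this covering condition is proved to be necessary even for the weak convergence of any deterministic method that accesses the target set through its metric projection. As a consequence, all consistent problems on a given Banach space can be solved by such methods if and only if the space is reflexive. For the split feasibility problem alone, an exact criterion is also obtained for each bounded operator from a separable Banach space to a separable Hilbert space.

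**Keywords.** Split feasibility; Quasi-ϕ-nonexpansive; Strong convergence; Weak compactness; Nonreflexive Banach space.

## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces and let $A:E_1\to E_2$ be bounded and linear. Given a nonempty closed convex set $Q\subset E_2$ and a mapping $T:E_1\to E_1$, we consider the problem of

$$\text{finding}\quad x^*\in\Gamma:=\{w\in E_1:\ Tw=w,\ Aw\in Q\}.\tag{1.1}$$

When $T$ is a projection, this is the *split feasibility problem* of Censor and Elfving [1], a standard model in image reconstruction. Byrne [2] solved it in Euclidean spaces by the CQ algorithm.

In 2008, Schöpfer, Schuster and Louis [3] treated the split feasibility problem with a $p$-uniformly convex and uniformly smooth domain. Ma, Wang and Chang [4] later studied (1.1) for closed quasi-ϕ-nonexpansive mappings on 2-uniformly convex and 2-uniformly smooth spaces.

In 2021, Chidume and Adamu [5, Theorem 3.1] obtained strong convergence to the generalized projection $\Pi_\Gamma x_1$ when $E_1$ is $p$-uniformly convex and uniformly smooth, $E_2$ is smooth, and the step size is restricted in terms of $\|A\|$. Self-adaptive methods for related problems [6, 7] avoid $\|A\|$ but retain $p$-uniform convexity. For problems posed in one space, hybrid methods are available in suitable reflexive spaces [8, 9].

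All these results require reflexivity. Without it, generalized projections need not exist [10], but this excludes only the algorithms that use them. Another known obstruction concerns linear equations with noisy data: the inverse of an injective operator on a separable space is regularizable exactly when its adjoint has norming range [11]. Neither fact determines when (1.1) can be solved iteratively from exact data.

This paper extends the theorem of [5] to nonreflexive spaces and determines how far such an extension can go.

* Theorems 3.1 and 3.2 give strong convergence in arbitrary $E_1$ and $E_2$, with no step size, provided that $\Gamma$ meets a prescribed set $S$ covered by countably many weakly compact sets. The mapping $T$ is quasi-ϕ-nonexpansive and ϕ-closed. The setting of [5] is included, with the same limit.
* Theorem 3.2 also shows that, if $S$ is analytic or $E_1^*$ is separable, no deterministic method based on evaluations of $P_Q$ can dispense with this condition on $S$. This remains true if $T=I$, $E_2=l_2$, $A$ is compact and fully known, and only weak convergence is requested.
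* Theorem 3.3 concerns $T=I$ and a fixed operator $A$ from a separable Banach space to a separable Hilbert space. Such a method exists for all consistent $Q$ if and only if the range of $A$ contains the closure of the image of the unit ball.

The convergence proof is short. It combines the shrinking sets of Takahashi, Takeuchi and Kubota [12] with the strongly rotund functions of Borwein and Lewis [13]. The main work lies in the converse statements. Their proof borrows the ideas of a resisting oracle [14], of a locking sequence [15], and of Hurewicz-type dichotomies for analytic sets [16]. To our knowledge, these converse statements are new.

## 2. Preliminaries

Let $E$ be a real Banach space with closed unit ball $B_E$. Fix a selection $J:E\to E^*$ of the normalized duality mapping, so that $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Alber's functional [17] is
$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
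It satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle.\tag{2.1}$$
For standard Banach space theory we refer to [18].

**Definition 2.1.** The norm of $E$ is *locally uniformly convex* if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$ imply $y_n\to x$.

Every uniformly convex norm has this property. Such a norm is strictly convex, and $y_n\rightharpoonup x$ together with $\|y_n\|\to\|x\|$ implies $y_n\to x$.

**Definition 2.2.** A mapping $T:E\to E$ with nonempty fixed point set $F(T)$ is *quasi-ϕ-nonexpansive* if $\phi(w,Tx)\le\phi(w,x)$ for all $w\in F(T)$ and $x\in E$. It is *closed* if its graph is closed. It is *ϕ-closed* if
$$x_n\to x\ \text{ and }\ \phi(x,Tx_n)\to0\quad\Longrightarrow\quad Tx=x.$$

The identity is quasi-ϕ-nonexpansive and ϕ-closed in every space.

**Definition 2.3.** Let $Y\subset E^*$ be a subspace separating the points of $E$, and let $\tau=\sigma(E,Y)$. A proper convex function $\Phi:E\to[0,\infty]$ is *$\tau$-strongly rotund* if

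1. it is strictly convex on $\operatorname{dom}\Phi:=\{\Phi<\infty\}$;
2. the sets $\{\Phi\le t\}$, $t\in\mathbb R$, are $\tau$-compact;
3. $x_n\to x$ in $\tau$ and $\Phi(x_n)\to\Phi(x)<\infty$ imply $\|x_n-x\|\to0$.

For $Y=E^*$ this is the notion of [13], and we simply say *strongly rotund*.

The following elementary fact is useful for checking the third property. If $f,g\ge0$ are $\tau$-lower semicontinuous and $x_n\to x$ in $\tau$, then
$$(f+g)(x_n)\to(f+g)(x)<\infty\quad\Longrightarrow\quad f(x_n)\to f(x).\tag{2.2}$$

**Definition 2.4.** A set $S\subset E$ is *relatively weakly $\sigma$-compact* if it is contained in a countable union of weakly compact sets. It is *analytic* if it is a continuous image of a complete separable metric space.

Every Borel subset of a separable Banach space is analytic. We use two classical results.

**Lemma 2.1.** [19] *A Banach space that is the closed linear span of a weakly compact set has an equivalent locally uniformly convex norm.*

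**Lemma 2.2.** [20] *If $L\subset E$ is bounded and not relatively weakly compact, then there are $x_n\in L$ and $g_m\in B_{E^*}$ for which $\lim_m\lim_n g_m(x_n)$ and $\lim_n\lim_m g_m(x_n)$ exist and differ.*

Three further lemmas will be needed.

**Lemma 2.3.** *A mapping $T:E\to E$ is ϕ-closed if it is closed and $E$ is locally uniformly convex. The same holds if it is continuous and $E$ is strictly convex.*

*Proof.* Let $x_n\to x$, $y_n=Tx_n$ and $\phi(x,y_n)\to0$. By (2.1), $\|y_n\|\to\|x\|$, and hence $\langle x,Jy_n\rangle\to\|x\|^2$. Since
$$\|x+y_n\|\,\|y_n\|\ge\langle x+y_n,Jy_n\rangle\to2\|x\|^2,$$
we get $\|x+y_n\|\to2\|x\|$; for $x=0$ this is immediate. In the first case $y_n\to x$, and closedness gives $Tx=x$. In the second case $\|Tx\|=\|x\|$ and $\|x+Tx\|=2\|x\|$, so again $Tx=x$. □

**Lemma 2.4.** *Every relatively weakly $\sigma$-compact set $S\subset E$ is contained in the domain of a strongly rotund function.*

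*Proof.* Let $S\subset\bigcup_jW_j$, where $W_j\subset r_jB_E$ is weakly compact and $r_j>0$. The set $\{0\}\cup\bigcup_j(jr_j)^{-1}W_j$ is weakly compact. By Krein's theorem, so is its closed absolutely convex hull $W$. The gauge $p_W:E\to[0,\infty]$ is finite on $S$, and $\{p_W\le t\}=tW$ for $t\ge0$.

Let $|\cdot|$ be the norm given by Lemma 2.1 on $X=\overline{\operatorname{span}}\,W$. Put $\Phi=p_W+|\cdot|^2$ on $X$ and $\Phi=\infty$ elsewhere. This function is strictly convex on its domain, and $\{\Phi\le t\}$ is a weakly closed subset of $tW$. If $x_n\rightharpoonup x$ and $\Phi(x_n)\to\Phi(x)<\infty$, then $|x_n|\to|x|$ by (2.2). Hence $x_n\to x$. □

Each sequence $\{f_k\}\subset B_{E^*}$ defines a compact operator
$$A:E\to l_2,\qquad Ax=\big(0,\ 2^{-1}f_1(x),\ 2^{-2}f_2(x),\ \dots\big).\tag{2.3}$$

**Lemma 2.5.** *Let $L\subset E$ be bounded and not relatively weakly compact. There is a countable set $N\subset B_{E^*}$ such that the operator (2.3) satisfies $\overline{A(L)}\not\subset A(E)$ whenever $N\subset\{f_k:k\ge1\}$.*

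*Proof.* Take $x_n$ and $g_m$ from Lemma 2.2. Let $g$ be a weak* cluster point of $\{g_m\}$, and put $N=\{g,g_1,g_2,\dots\}$. A subsequence of $\{Ax_n\}$ converges to some $z\in\overline{A(L)}$. If $z=Ax$, then
$$g_m(x)=\lim_ng_m(x_n),\qquad g(x)=\lim_ng(x_n)=\lim_n\lim_mg_m(x_n).$$
But $g(x)$ is a cluster value of $\{g_m(x)\}$. The two iterated limits therefore agree, a contradiction. □

### 2.1. Strongly rotund functions in uniformly convex spaces, $l_1$, $C[0,1]$ and $L_1[0,1]$

If $E$ is reflexive and locally uniformly convex, then $\Phi=\phi(\cdot,u)$ is strongly rotund for every $u\in E$. This follows from (2.1) and the comments after Definition 2.1.

In $l_1$ and $C[0,1]$, respectively, one can take
$$\Phi(x)=\sum_k\big(\omega_k|x_k|+x_k^2\big),\qquad \Phi(x)=\|x\|_\infty+\sup_{s\ne t}\frac{|x(s)-x(t)|}{|s-t|^\alpha}+\int_0^1x^2,$$
where $1\le\omega_k\to\infty$ and $0<\alpha\le1$. Both functions have norm compact sublevel sets.

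In $L_1[0,1]$, following [13], let $\Phi(x)=\int_0^1\psi(x(s))\,ds$ with $\psi(t)=(1+|t|)\log(1+|t|)-|t|$. The sublevel sets are closed, convex and uniformly integrable, hence weakly compact. From $\psi''(t)=(1+|t|)^{-1}$ and the Cauchy–Schwarz inequality,
$$\|x-y\|_1^2\le4\big(1+\|x\|_1+\|y\|_1\big)\Big(\Phi(x)+\Phi(y)-2\Phi\big(\tfrac{x+y}2\big)\Big).$$
Together with weak lower semicontinuity, this gives the other two properties. The domain of $\Phi$ is $L\log L$, which contains every $L_p[0,1]$ with $p>1$.

## 3. Main results

The convergence theorem is proved under these assumptions:

1. $E_1$ and $E_2$ are real Banach spaces, and $A:E_1\to E_2$ is bounded and linear;
2. $T:E_1\to E_1$ is quasi-ϕ-nonexpansive and ϕ-closed;
3. $Q\subset E_2$ is nonempty, closed and convex, and $d_Q:=\operatorname{dist}(\cdot,Q)$;
4. $\Phi$ is $\tau$-strongly rotund, where $\tau=\sigma(E_1,Y)$ and $Y$ contains $A^*(E_2^*)$ and all functionals $Jx-JTx$, $x\in E_1$.

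Our applications use $Y=E_1^*$, for which the requirements on $Y$ are automatic. The only exception is Theorem 3.3.

Since $d_Q$ is convex and 1-Lipschitz, $\emptyset\ne\partial d_Q(y)\subset B_{E_2^*}$ for every $y$. For $y\in Q$ we may use the subgradient $0$. If $y\notin Q$ has a nearest point $P_Qy$, every element of $\partial d_Q(y)$ is a subgradient of the norm at $y-P_Qy$. For smooth $E_2$, with duality mapping $J_2$, it therefore equals
$$J_2(y-P_Qy)/\|y-P_Qy\|.\tag{3.1}$$

**Algorithm 3.1.**
$$\begin{cases}
C_1=E_1,\\
x_n=\operatorname{argmin}_{C_n}\Phi,\qquad g_n\in\partial d_Q(Ax_n),\quad n\ge1,\\
C_{n+1}=\{v\in C_n:\ d_Q(Ax_n)+\langle v-x_n,A^*g_n\rangle\le0;\ \ \phi(v,Tx_n)\le\phi(v,x_n)\}.
\end{cases}$$

**Theorem 3.1.** *Under assumptions 1–4, suppose that $\Gamma\cap\operatorname{dom}\Phi\ne\emptyset$. Then Algorithm 3.1 is well defined, and $\{x_n\}$ converges strongly to the unique minimizer of $\Phi$ over $\Gamma$.*

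*Proof.* There are three steps.

**Step 1.** *The iterates exist, and $\Gamma\subset C_n$ for all $n$.*

The second inequality defining $C_{n+1}$ is equivalent to
$$2\langle v,Jx_n-JTx_n\rangle\le\|x_n\|^2-\|Tx_n\|^2.$$
By assumption 4, both inequalities define $\tau$-closed convex sets. Each $w\in\Gamma$ satisfies the first because $d_Q(Aw)=0$ and $g_n$ is a subgradient. It satisfies the second by assumption 2.

Inductively, $C_n$ is $\tau$-closed, is convex and meets $\operatorname{dom}\Phi$. Compactness of the sublevel sets and strict convexity give a unique minimizer $x_n$.

**Step 2.** *The sequence converges strongly.*

For the same reasons, $\Phi$ has a unique minimizer $x^*$ on $C_\infty=\bigcap_nC_n$. All $x_n$ lie in the $\tau$-compact set $\{\Phi\le\Phi(x^*)\}$. Every $\tau$-cluster point belongs to this set and to $C_\infty$, so it equals $x^*$. Thus $x_n\to x^*$ in $\tau$. Lower semicontinuity yields $\Phi(x_n)\to\Phi(x^*)$, and hence $\|x_n-x^*\|\to0$.

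**Step 3.** *The limit belongs to $\Gamma$.*

Since $x^*\in C_{n+1}$, we obtain with the help of (2.1) that
$$d_Q(Ax_n)\le\|A\|\,\|x_n-x^*\|\to0,\qquad 0\le\phi(x^*,Tx_n)\le\phi(x^*,x_n)\to0.$$
Therefore $Ax^*\in Q$ and $Tx^*=x^*$. As $\Gamma\subset C_\infty$, the point $x^*$ is the unique minimizer of $\Phi$ over $\Gamma$. □

We turn to the converse, for which it suffices to consider $T=I$ and a Hilbert space $E_2$.

**Definition 3.1.** Fix $E_1$, a Hilbert space $E_2$ and the operator $A$. A *method* is a pair of sequences of arbitrary mappings $\mathsf y_n$, $\mathsf x_n$. Its run on a nonempty closed convex set $Q\subset E_2$ consists of the queries, answers and outputs
$$y_n=\mathsf y_n(q_1,\dots,q_{n-1})\in E_2,\qquad q_n=P_Qy_n,\qquad x_n=\mathsf x_n(q_1,\dots,q_n)\in E_1.$$
The method *solves $S\subset E_1$ weakly* if $\{x_n\}$ converges weakly to a point of $A^{-1}(Q)$ whenever $Q\cap A(S)\ne\emptyset$. It *solves $S$ strongly* if this convergence is in norm.

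The limit need not belong to $S$. The mappings may depend on $A$ and $S$ in any way, and they need not be continuous or computable. By repeating outputs, the definition covers every deterministic iteration that learns about $Q$ through finitely many evaluations of $P_Q$ per step. In particular, by (3.1), it covers Algorithm 3.1 with $T=I$, continued arbitrarily where it is undefined.

**Proposition 3.1.** *Let $E_2$ be a separable Hilbert space and put $R=A(E_1)$. Let $H\subset E_2$ be a closed subspace, and let $e\perp H$ be a unit vector with $e\notin H+R$. Suppose that $A(S)\subset H$ and that some method solves $S$ weakly. Then $A(S)$ is covered by countably many closed subsets of $E_2$, each contained in $R$.*

*Proof.* Fix such a method. For an orthonormal basis $\{u_k\}$ of $E_2$, put
$$|y|_w=\Big(\sum_k2^{-k}\langle y,u_k\rangle^2\Big)^{1/2}.$$
This is a continuous norm in which every weakly convergent sequence converges to its weak limit. The argument has five steps.

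**Step 1.** *Construction of a countable family of finite runs.*

Let $\mathcal H$ consist of the affine functions $h(z)=\langle z,g\rangle-r$ on $H$, where $r$ is rational and $g$ ranges over a countable dense subset of $H$. If $K\subset H$ is nonempty, compact and convex and $z\in H\setminus K$, then some $h\in\mathcal H$ is negative on $K$ and positive at $z$.

For a finite set $\mathcal F$ of pairs $(h,c)$, with $h\in\mathcal H$ and $c>0$ rational, define
$$Q_{\mathcal F}=\big\{z+te:\ z\in H,\ t\ge0,\ \ t\ge c\max\{h(z),0\}^2\ \text{ for all }(h,c)\in\mathcal F\big\}.$$
This set is nonempty, closed and convex. We claim that, for $y\in E_2$,
$$P_{Q_{\mathcal F}}y\in H\quad\Longrightarrow\quad P_{Q_{\mathcal F}}y=P_Hy.\tag{3.2}$$
Indeed, let $q=P_{Q_{\mathcal F}}y\in H$ and $z=P_Hy$. Every $h$ occurring in $\mathcal F$ satisfies $h(q)\le0$. So there is $M\ge0$ such that $q+s(z-q)+Ms^2e\in Q_{\mathcal F}$ for all $s>0$. The projection inequality gives
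$$s\|z-q\|^2+Ms^2\langle y,e\rangle\le0.$$
Dividing by $s$ and letting $s\to0$ proves (3.2).

A *position* is a pair $\sigma=(\mathcal F,n)$ with $n\ge0$. Its *answers* are the first $n$ answers of the run on $Q_{\mathcal F}$. Let $Z_\sigma$ be the set of those answers that lie in $H$. For $n\ge1$, let $x(\sigma)$ be the $n$th output. There are countably many positions, so
$$Z:=\bigcup_\sigma Z_\sigma$$
is countable.

We say that $(\mathcal F',n')$ *extends* $(\mathcal F,n)$ if $\mathcal F\subset\mathcal F'$, $n<n'$, and $Q_{\mathcal F'}$ contains the answers of $(\mathcal F,n)$.

Suppose that a nonempty closed convex set $Q\subset Q_{\mathcal F}$ contains the answers of $(\mathcal F,n)$. A nearest point in $Q_{\mathcal F}$ that belongs to $Q$ is also nearest in $Q$. By induction, the runs on $Q$ and $Q_{\mathcal F}$ agree for $n$ steps.

It follows that extension is transitive. Moreover, let $\sigma_k=(\mathcal F_k,n_k)$ be an infinite chain of successive extensions. Its *limit set* $Q=\bigcap_kQ_{\mathcal F_k}$ contains the answers of every $\sigma_k$. Consequently,
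$$\{x(\sigma_k)\}_{k\ge1}\ \text{ is a subsequence of the outputs of the run on }Q.\tag{3.3}$$

**Step 2.** *Let $\sigma=(\mathcal F,n)$ be a position. Let $K\subset H$ be nonempty, compact and convex, with $Z_\sigma\subset K$ and with $h\le0$ on $K$ for every $h$ occurring in $\mathcal F$. Then there is a chain $\sigma=\sigma_0,\sigma_1,\dots$ with limit set $Q$ such that*

* *$Z_{\sigma_k}\subset K$ for every $k$;*
* *every function added along the chain is negative on $K$;*
* *$Q\cap H=K$.*

Enumerate as $h_1,h_2,\dots$ the members of $\mathcal H$ that are negative on $K$. Suppose that $\sigma_k=(\mathcal F_k,n+k)$ has been constructed. Its answers determine the next query $y$. Add $h_{k+1}$ to $\mathcal F_k$. If $P_Hy\notin K$, add also a member of $\mathcal H$ that is negative on $K$ and positive at $P_Hy$.

It remains to choose the coefficients of the added functions. The answers of $\sigma_k$ that lie in $H$ belong to $K$, so they satisfy the new inequalities for any coefficient. The finitely many other answers have positive $e$-coordinate, so they satisfy them for a sufficiently small rational $c>0$. With this choice, $\sigma_{k+1}=(\mathcal F_{k+1},n+k+1)$ extends $\sigma_k$.

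If the new answer lies in $H$, it equals $P_Hy$ by (3.2). It then belongs to $K$, since otherwise we would have excluded $P_Hy$ from $Q_{\mathcal F_{k+1}}$. Thus $Z_{\sigma_{k+1}}\subset K$.

Finally, all the functions used are nonpositive on $K$, and every point of $H\setminus K$ is excluded by some $h_k$. Hence $Q\cap H=K$.

**Step 3.** *Construction of a countable cover.*

Linearly order a Hamel basis of the vector space $E_2/R$. Let $G$ be the set of $y\in E_2\setminus R$ whose class has a positive last nonzero coefficient. Then $G$ is closed under addition and under multiplication by positive scalars, $G+R=G$, and
$$E_2\ \text{ is the disjoint union of }\ R,\ G\ \text{ and }-G.\tag{3.4}$$

Put $S'=\{a\in S:Aa\notin Z\}$. In this step and the next, we cover $S'$ by countably many sets $L$ satisfying
$$\overline{A(L)}\cap G=\emptyset.\tag{3.5}$$
If $S'$ itself satisfies (3.5), nothing is required. Otherwise, fix $z^*\in\overline{A(S')}\cap G$.

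Say that $\sigma=(\mathcal F,n)$ *admits* $b\in S'$ if $Z_\sigma\subset G$ and every $h$ occurring in $\mathcal F$ is negative at both $Ab$ and $z^*$. For $m\ge1$, let $L(\sigma,m)$ be the set of $b\in S'$ such that $\sigma$ admits $b$ and
$$|Ax(\sigma')-z^*|_w\ge1/m\quad\text{for every extension }\sigma'\text{ of }\sigma\text{ that admits }b.$$

These countably many sets cover $S'$. Suppose, to the contrary, that $b\in S'$ belongs to none of them. The position $\sigma_0=(\emptyset,0)$ admits $b$. We can therefore choose successive extensions $\sigma_m$, all admitting $b$, with
$$|Ax(\sigma_m)-z^*|_w<1/m.$$
The limit set of this chain contains $Ab$. The outputs on that set thus converge weakly to some $x\in E_1$. By (3.3), $z^*=Ax\in R$, which contradicts $z^*\in G$.

**Step 4.** *Each $L=L(\sigma,m)$ satisfies (3.5).*

Write $\sigma=(\mathcal F,n)$ and suppose that $z\in\overline{A(L)}\cap G$. Then $L$ is nonempty and $\sigma$ admits each of its points. Hence $Z_\sigma\subset G$, and $h(z^*)<0$ and $h(z)\le0$ for all $h$ occurring in $\mathcal F$.

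Since $z^*\in\overline{A(S')}$, there is $a\in S'$ such that $|Aa-z^*|_w<1/m$ and $h(Aa)<0$ for all these $h$. Put
$$K=\operatorname{conv}\big(Z_\sigma\cup\{z,z^*,Aa\}\big)\subset H.$$
All the listed points other than $Aa$ belong to $G$, while $Aa\in R$. Therefore
$$K\setminus\{Aa\}\subset G.\tag{3.6}$$

Apply Step 2 to $\sigma$ and $K$, obtaining a chain $\{\sigma_k\}$ with limit set $Q$. As $e\notin H+R$, we have $R\cap(H+\mathbb Re)\subset H$. Hence
$$Q\cap R=K\cap R=\{Aa\}.$$
Since $a\in S$, the outputs on $Q$ converge weakly to a point $x$ with $Ax=Aa$. By (3.3), there is $k\ge1$ with
$$|Ax(\sigma_k)-z^*|_w<1/m.\tag{3.7}$$

We show that $\sigma_k$ admits a point of $L$. First, $Z_{\sigma_k}\subset K\cap Z\subset G$, by (3.6) and because $Aa\notin Z$. Next, the finitely many functions added between $\sigma$ and $\sigma_k$ are negative at $z^*$ and at $z$. Since $z\in\overline{A(L)}$, they are all negative at $Ab$ for some $b\in L$. The functions occurring in $\mathcal F$ are negative at $z^*$ and $Ab$ because $\sigma$ admits $b$.

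Thus $\sigma_k$ admits $b$, and (3.7) contradicts $b\in L(\sigma,m)$.

**Step 5.** *Conclusion.*

Steps 3 and 4 apply equally to $-G$. They give a countable cover of $S'$ by sets $L'$ with $\overline{A(L')}\cap(-G)=\emptyset$. By (3.4), the closed sets $\overline{A(L\cap L')}$ lie in $R$, and they cover $A(S')$. The remaining set $A(S\setminus S')\subset Z\cap R$ is a countable union of singletons. □

**Theorem 3.2.** *Let $E_1$ be a real Banach space and let $S\subset E_1$. Consider the following statements.*

(a) *$S$ is relatively weakly $\sigma$-compact.*

(b) *There is a strongly rotund $\Phi$ such that Algorithm 3.1 converges strongly to a point of $\Gamma$ for all $E_2$, $A$, $T$ and $Q$ satisfying assumptions 1–3 and $\Gamma\cap S\ne\emptyset$.*

(c) *For every compact operator $A:E_1\to l_2$, some method solves $S$ weakly.*

*Then (a) implies (b), and (b) implies (c). If $S$ is analytic, or if $E_1^*$ is separable, the three statements are equivalent.*

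*Proof.* Lemma 2.4 and Theorem 3.1 show that (a) implies (b). Taking $T=I$ shows that (b) implies (c).

Assume (c). Proposition 3.1 applies to every operator (2.3), with $e$ the first unit vector of $l_2$ and $H=e^\perp$. For each such operator, therefore,
$$A(S)\subset\bigcup_{j\ge1}D_j\subset A(E_1)\quad\text{with closed sets }D_j\subset l_2.\tag{3.8}$$

*Case 1: $E_1^*$ is separable.* Take $\{f_k\}$ dense in $B_{E_1^*}$. The sets
$$L_{ij}=\{x\in S:\ \|x\|\le i,\ Ax\in D_j\}$$
cover $S$. By compactness of $A$ and (3.8), every sequence in $L_{ij}$ has a subsequence $\{b_n\}$ with $Ab_n\to Ab$ for some $b\in E_1$. Then $f_k(b_n)\to f_k(b)$ for all $k$, and boundedness gives $b_n\rightharpoonup b$. By the Eberlein–Šmulian theorem, $L_{ij}$ is relatively weakly compact. This proves (a).

*Case 2: $S$ is analytic.* Write $S=\pi(X)$, where $X$ is a complete separable metric space and $\pi$ is continuous. Suppose that (a) fails.

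Let $U$ be the union of all open subsets of $X$ whose images are relatively weakly $\sigma$-compact. By the Lindelöf property, $\pi(U)$ is relatively weakly $\sigma$-compact. Hence the closed set $X_0=X\setminus U$ is nonempty. If an open set $V$ meets $X_0$, then $\pi(V\cap X_0)$ is not relatively weakly compact. Otherwise the inclusion $\pi(V)\subset\pi(V\cap X_0)\cup\pi(U)$ would force $V\subset U$.

Fix a countable base of $X$. For each basic set $V$ that meets $X_0$ and has bounded image, apply Lemma 2.5 to $\pi(V\cap X_0)$. Let $\{f_k\}$ enumerate all the functionals obtained. The resulting operator (2.3) satisfies
$$\overline{A\pi(V\cap X_0)}\not\subset A(E_1)\quad\text{for every such }V.\tag{3.9}$$

By (3.8), the closed sets $X_0\cap(A\pi)^{-1}(D_j)$ cover $X_0$. Baire's theorem gives an index $j$ and a basic set $V$ meeting $X_0$ with $A\pi(V\cap X_0)\subset D_j$. By continuity, $V$ can be chosen with bounded image. This contradicts (3.9). □

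**Corollary 3.1.** *Let $U:X\to E_1$ be a bounded operator between arbitrary real Banach spaces, and let $S=U(X)$. Then each of (b) and (c) holds if and only if $U$ is weakly compact. In particular, for $S=E_1$, each holds if and only if $E_1$ is reflexive.*

*Proof.* If $U$ is weakly compact, then (a) holds. Conversely, assume (c), and let $X_0\subset X$ be a separable closed subspace. The analytic set $U(X_0)$ satisfies (c), so it is covered by countably many weakly compact sets. By Baire's theorem, one of them contains the image of a ball of $X_0$. Thus $U|_{X_0}$ is weakly compact for every such $X_0$. The Eberlein–Šmulian theorem shows that $U$ is weakly compact. □

The operator used in Theorem 3.2 was specially constructed. The next theorem decides the question for a given operator.

**Theorem 3.3.** *Let $E_1$ be a separable real Banach space, let $E_2$ be a separable real Hilbert space, and let $A:E_1\to E_2$ be bounded and linear. The following are equivalent.*

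(i) *$\overline{A(B_{E_1})}\subset A(E_1)$.*

(ii) *Some method solves $E_1$ strongly.*

(iii) *Some method solves $E_1$ weakly.*

*If these conditions hold and $A$ is injective, the method in (ii) can be taken to be Algorithm 3.1 with $T=I$, and $E_1$ is isomorphic to a dual space.*

*Proof.* Put $R=A(E_1)$ and $W=\overline{A(B_{E_1})}$. Clearly (ii) implies (iii).

**Step 1.** *(i) implies (ii).*

Suppose first that $A$ is injective. By (i), the span of $W$ is $R$, and it is a Banach space under the gauge $p_W$. By the open mapping theorem, $|x|:=p_W(Ax)$ is an equivalent norm on $E_1$.

Let $Y=A^*(E_2^*)$ and $\tau=\sigma(E_1,Y)$. Then $A$ is a homeomorphism from $(E_1,\tau)$ onto $R$ with the weak topology of $E_2$. Since $W\subset R$ is weakly compact, closed $|\cdot|$-balls are $\tau$-compact. The bipolar theorem then identifies $(E_1,|\cdot|)$ with $Y^*$.

Choose a dense sequence $\{a_k\}$ in $E_1$ and numbers $c_k>0$ with $\sum_kc_k(1+|a_k|)<\infty$. Define
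$$\Phi(x)=\|Ax\|^2+\sum_kc_k|x-a_k|.$$
This function is finite, strictly convex and $\tau$-lower semicontinuous. Its sublevel sets are bounded, hence $\tau$-compact. If $x_n\to x$ in $\tau$ and $\Phi(x_n)\to\Phi(x)$, then (2.2) gives $|x_n-a_k|\to|x-a_k|$ for each $k$. Consequently,
$$\limsup_n|x_n-x|\le2\inf_k|x-a_k|=0.$$
So $\Phi$ is $\tau$-strongly rotund, and Theorem 3.1 applies with $T=I$.

For general $A$, the induced injective operator on $E_1/\ker A$ has the same $R$ and $W$. Run the algorithm in this quotient. Lift its iterates by a continuous right inverse of the quotient map, which exists by the Bartle–Graves theorem.

**Step 2.** *(iii) implies (i).*

Suppose that $z\in W\setminus R$. Then $R$ is not closed. By the closed range theorem, $A^*$ is not bounded below on any closed subspace of finite codimension.

We choose inductively $b_n\in2B_{E_1}$ and unit vectors $v_n\in E_2$ such that
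$$\|Ab_n-z\|<\tfrac1n,\qquad Ab_n\perp v_1,\dots,v_{n-1},$$
$$\|A^*v_n\|<\tfrac1n,\qquad v_n\perp z,Ab_1,\dots,Ab_n.$$
To obtain $b_n$, take $b\in B_{E_1}$ with $Ab$ sufficiently close to $z$. The numbers $\langle Ab,v_k\rangle$, $k<n$, are then as small as we wish. The finite rank map $x\mapsto(\langle Ax,v_k\rangle)_{k<n}$ has a bounded right inverse on its range, so a small correction of $b$ makes them zero. The vector $v_n$ exists by the preceding paragraph.

Let $H=\{v_1,v_2,\dots\}^\perp$. This subspace contains every $Ab_n$. The operator $P_{H^\perp}A:E_1\to H^\perp$ is not surjective, because its adjoint is not bounded below. Hence there is a unit vector $e\in H^\perp$ with $e\notin H+R$.

By (iii), Proposition 3.1 applies to the closed subspace $S=A^{-1}(H)$. We finish with a category argument familiar from the theory of semi-embeddings [21]. By Baire's theorem, $A$ maps some ball of $S$ into a closed set contained in $R$. Translating and scaling, we get $\overline{A(2B_S)}\subset R$. But $b_n\in2B_S$ and $Ab_n\to z\notin R$, a contradiction. □

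**Remark 3.1.** Separable dual spaces have the Radon–Nikodým property, while $L_1[0,1]$, $C[0,1]$ and $c_0$ do not. Hence, for *every* injective bounded operator from one of these three spaces into a separable Hilbert space, each method fails on some consistent split feasibility problem. This includes the embedding $C[0,1]\to L_2[0,1]$, although its inverse is regularizable in the sense of [11]. On the other hand, by Section 2.1, Algorithm 3.1 converges in $L_1[0,1]$ whenever a solution belongs to $L\log L$. It converges uniformly in $C[0,1]$ whenever a solution is Hölder continuous with the prescribed exponent.

**Remark 3.2.** The converse statements concern the deterministic methods of Definition 3.1; randomized methods are not treated. Also, outside locally uniformly convex spaces, we do not claim that closedness of $T$ can replace ϕ-closedness.

Finally, suppose that $E_1$ is reflexive and locally uniformly convex, $E_2$ is smooth, $P_Q$ exists, and $T$ is closed and quasi-ϕ-nonexpansive. These conditions hold in the setting of [5]. Take $\Phi=\phi(\cdot,x_1)$, whose minimizer over a nonempty closed convex set $C$ is the generalized projection $\Pi_Cx_1$. By (3.1), Algorithm 3.1 takes the following form.

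**Algorithm 3.2.**
$$\begin{cases}
x_1\in E_1,\quad C_1=E_1,\quad q_n=P_QAx_n,\quad n\ge1,\\
C_{n+1}=\{v\in C_n:\ \langle Av-q_n,J_2(Ax_n-q_n)\rangle\le0;\ \ \phi(v,Tx_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1.
\end{cases}$$

By Lemma 2.3 and Theorem 3.1, this sequence converges strongly to $\Pi_\Gamma x_1$ whenever $\Gamma\ne\emptyset$. This is the conclusion of [5, Theorem 3.1], obtained without a step size.
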